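# Fixed-parameter approximation of classification cost in ensembles of classifiers with attributes of bounded bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected cost of testing attributes until enough classifiers in an ensemble of $m$ linear threshold classifiers have been evaluated. Earlier approximation factors grow with $m$, even for an algorithm whose running time is exponential in $m$. We ask whether $m$ can be confined to the running time. We assume that the attributes are independent bits, each equal to 1 with a probability in $[\rho,1-\rho]$. For every stopping rule based on the known classifier values, including majority vote, we give a randomized $(3-\rho+\varepsilon)$-approximation algorithm. It runs in time $\varphi(m,\rho,\varepsilon)$ times a fixed polynomial in the input size, for a very fast-growing function $\varphi$. Under the randomized Exponential Time Hypothesis, no such algorithm achieves a factor below $3-\rho$ for general rules, or below 2 for majority vote. For uniformly distributed attributes and general rules, the threshold is therefore $5/2$.

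## 1 Introduction

Suppose that an ensemble of $m$ linear threshold classifiers has been trained on $n$ binary attributes, and that each attribute of a new example must be paid for before it is seen. The attributes are independent and have known distributions. We test them adaptively, and want to minimize the expected amount paid. Depending on how the ensemble is used, we may stop when:

- The value of one classifier is known.
- A given number $z\le\lceil m/2\rceil$ of classifiers are known to agree, as in a majority vote.
- The known classifier values determine some given function of all $m$ values, such as a weighted majority.

For a single classifier, Deshpande, Hellerstein and Kletenik [1] gave a 3-approximation algorithm. Allen and Hellerstein [2] obtained a factor of $2m+1$ for the first problem. For majority vote they obtained $O(m\log(mD_{max}))$, where $D_{max}$ bounds the sum of the magnitudes of a classifier's coefficients, and they asked for better factors. Ghuge, Gupta and Nagarajan [3] obtained $O(m^2\log m)$ for the third problem, which they call explainable halfspace evaluation.

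The majority algorithm of [2] pays for the size of the ensemble twice: its factor grows with $m$, and its running time is exponential in $m$. We ask whether it is enough to pay once. If the running time may depend arbitrarily on $m$, but only polynomially on the rest of the input, is there an absolute bound on the factor, and what is the best one? Exhaustive search does not settle this, since there are $3^n$ states of knowledge even when $m=1$.

We answer the question when all probabilities lie in $[\rho,1-\rho]$. Theorem 1 gives the factor $3-\rho+\varepsilon$ for all three problems, with arbitrary costs and integer coefficients. Theorem 2 shows that $3-\rho$ is optimal for the third problem, under the randomized Exponential Time Hypothesis (ETH).

The constant has a simple meaning. Suppose we must imitate one toss of a coin of bias $\rho\le 1/2$ by tossing the coin repeatedly, and may report only an outcome that we have seen *twice*. The least expected number of tosses is $3-\rho$. Both theorems come down to this game.

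Our algorithm is not practical, as its dependence on $m$ is an iterated tower of exponentials. The algorithms of [1–3] also need no bound on the probabilities. We list the remaining gaps at the end of Section 4.

## 2 Background

We first outline the method and its sources, and then give definitions.

We show that a strategy can be restricted to a number of tests that does not depend on $n$. Cheap attributes are merged into bundles at almost no loss. Expensive attributes are replaced by pairs of similar attributes from a short list, which loses the factor $3-\rho$. The restricted problem is solved by the sparse sampling method of Kearns, Mansour and Ng [4].

Our use of greedy prefixes follows [3] and the linear grouping of Fernandez de la Vega and Lueker [5]. The scale in Lemma 4 is a variance analogue of the critical scale of Jiang et al. [6]. Grouping items into blocks is familiar from approximation schemes for stochastic dynamic programs [7]. Those schemes need a small state space, whereas we must decide $m$ inequalities exactly. We also use Lindeberg's replacement method, smoothing of value functions as in Krylov [8], and a choice of level by averaging as in the strong regularity lemma [9].

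The closest lower bounds are for deterministic problems. Lokshtanov et al. [10] rule out a fixed-parameter factor of $2-\varepsilon$ for a covering variant of multidimensional knapsack, and our bound for majority vote is a stochastic analogue of theirs. Expressing agreement by two opposite inequalities, as we do in Section 4, also appears in [11].

### Goals and stopping rules

Attribute $x_i$ has rational cost $c_i>0$ and equals 1 with rational probability $p_i\in[\rho,1-\rho]$, where $0<\rho\le1/2$. We write $c(T)=\sum_{i\in T}c_i$. Algorithms may toss coins of rational bias.

There are $M=2m$ *goals*, one for each classifier and each of its two values. A goal is *met* when the tests performed force the classifier to take that value. As in [1, 2], goal $g$ is met by a tested set $T$ iff

$$X_g(T):=\sum_{i\in T}X_{ig}\ \ge\ Q_g,\qquad X_{ig}=a_{ig}\,[x_i=\ell_{ig}],$$

for suitable integers $a_{ig}\ge0$ and $Q_g$ and bits $\ell_{ig}$. We call $X_{ig}$ a *reward*. For the classifier $\sum a_ix_i\ge\theta$, both goals have $a_{ig}=|a_i|$. The goal for value 1 rewards the outcome that increases the sum, and has $Q_g=\theta-\sum_{a_i<0}a_i$. The goal for value 0 rewards the other outcome, and has $Q_g=\sum_{a_i>0}a_i-\theta+1$.

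A *stopping rule* is an upward-closed family $\mathcal F$ of sets of goals, given as a table. A strategy *wins* when the set of met goals is in $\mathcal F$. We assume that testing everything always wins. The three problems above have this form. As in [2, 3], the answer must thus be supported by known values of individual classifiers. We write OPT for the least expected cost of a strategy that always wins. Running time means the time to choose the next test.

### Two probability bounds

Let $U$ be a fixed set of attributes with $c(U)\ge v>0$, each having $c_i\le b$ and $a_{ig}\ge\kappa c_i$. Then

$$\Pr[X_g(U)<\kappa\rho v/2]\le \frac{4b}{\rho v}.\tag{1}$$

Indeed, $\sum_{i\in U}c_i[x_i=\ell_{ig}]$ has mean $\mu\ge\rho v$ and variance at most $b\mu$, so Chebyshev's inequality applies. Given the history of a strategy, the untested attributes keep their original product distribution. We may therefore apply (1) to untested sets determined by the history.

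Let $\mathcal Q(X;\lambda)=\sup_y\Pr[y\le X\le y+\lambda]$. The Kolmogorov–Rogozin inequality [12, Chapter 2] states that for independent $X_i$ and $0<\lambda_i\le\lambda$,

$$\mathcal Q\Big(\sum_i X_i;\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\big(1-\mathcal Q(X_i;\lambda_i)\big)\Big)^{-1/2},\tag{2}$$

where $C$ is an absolute constant.

## 3 Evaluating an ensemble within a factor of $3-\rho+\varepsilon$

**Theorem 1.** *Let $\varepsilon>0$. Suppose the attributes are independent bits with all $p_i\in[\rho,1-\rho]$, where $0<\rho\le1/2$. For every ensemble of $m$ linear threshold classifiers and every stopping rule, there is a randomized strategy that always wins and has expected cost at most $(3-\rho+\varepsilon)\mathrm{OPT}$. It can be executed in time $\varphi(m,\rho,\varepsilon)$ times a fixed polynomial in the input size, where $\varphi$ is computable.*

Put $\alpha=3-\rho$. We work with strategies that may give up, and say that a strategy *loses* if it stops without winning. A *unit strategy* is one that never spends more than 1. For a unit strategy $\pi$, let

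$$\mathcal L(\pi)=\alpha\,\mathbb E[\mathrm{cost}(\pi)]+\Pr[\pi\text{ loses}].$$

Throughout this section, $O(\cdot)$ hides absolute constants only.

**Lemma 1.** *For $0<\delta\le1/2$ there is a randomized algorithm such that, for every unit strategy $\pi$, its expected cost plus its probability of losing is at most $\mathcal L(\pi)+O(\delta)$. Its running time is a computable function of $m,\rho,\delta$ times a fixed polynomial in the input size.*

*Proof of Theorem 1 from Lemma 1.* We may assume that at least one test is needed. Let $r=\lceil18/\varepsilon\rceil$ and $\Lambda=2^r$. Choose $j$ uniformly from $\{r,\dots,2r-1\}$, and put $B_i=2^{-j}\Lambda^ic_{\min}$, where $c_{\min}$ is the least cost.

We run phases $i=1,2,\dots$ until we win. If $B_{i-1}$ is at least the total cost of all attributes, phase $i$ tests everything. Otherwise it applies Lemma 1 to the remaining instance, with costs divided by $B_i$ and additive error $1/(2\Lambda)$. The number of phases is polynomial.

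Fix $j$. Let $\Gamma$ be the random cost of an optimal strategy. Let $A_i$ be our expected cost in phase $i$, and $q_i$ the probability that we have not won by its end. Compare phase $i$ with the optimal strategy, cut off before its cost exceeds $B_i$ and given our earlier outcomes for free. Averaging Lemma 1 over the states in which phase $i$ is entered gives

$$A_i+B_iq_i\le \mathbb E\Big[\big(\alpha\min(\Gamma,B_i)+B_i[\Gamma>B_i]\big)\,[\text{phase $i$ is entered}]\Big]+\tfrac12B_{i-1}q_{i-1}.$$

Inputs with $6\Gamma\le B_{i-1}$ contribute at most $\frac12B_{i-1}q_{i-1}$ to the expectation. Hence

$$A_i+B_iq_i\le B_{i-1}q_{i-1}+\mathbb E\big[\alpha\min(\Gamma,B_i)[6\Gamma>B_{i-1}]+B_i[\Gamma>B_i]\big].$$

The phase that tests everything satisfies $A_i\le B_{i-1}q_{i-1}$. By telescoping, our expected cost is at most $B_0$ plus the sum of the expectations above.

Now fix $\Gamma\ge c_{\min}$ and average over $j$. Each number $2^zc_{\min}$, with $z$ an integer, occurs among the $B_i$ with probability at most $1/r$. There are three kinds of nonzero terms.

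- The index with $B_{i-1}<\Gamma\le B_i$ contributes $\alpha\Gamma$.
- Indices with $B_i<\Gamma$ contribute at most $4B_i$ each, for an expected total of at most $8\Gamma/r$.
- Indices with $\Gamma\le B_{i-1}<6\Gamma$ contribute at most $3\Gamma$ each, for an expected total of at most $9\Gamma/r$.

Since $B_0\le\Gamma/r$, the expected cost is at most $(\alpha+18/r)\mathrm{OPT}$. □

The rest of the section proves Lemma 1. We discard attributes of cost greater than 1.

### Separating cheap and expensive attributes

We will use two cost thresholds $\eta'<\eta$. Call a quantity *bounded* if it is at most a computable function of $m,\rho,\delta,\eta$. In particular, the bound may not involve $\eta'$. Below we impose finitely many conditions saying that $\eta'$ is at most the reciprocal of a bounded quantity. Put $\eta_0=1$, and let $\eta_{j+1}<\eta_j$ be a positive rational that satisfies all these conditions for $\eta=\eta_j$.

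Let $w=\lceil4M/(\rho\delta)\rceil$, $J=\lceil M(w+2)/\delta^2\rceil$ and $b=1/(J\delta)$. The algorithm chooses $j$ uniformly from $\{0,\dots,J-1\}$ and sets $\eta=\eta_j$, $\eta'=\eta_{j+1}$. An attribute is *cheap* if $c_i\le\eta'$, *expensive* if $c_i>\eta$, and *medium* otherwise.

For each goal $g$, order the medium attributes of cost at most $b$ by nonincreasing $a_{ig}/c_i$. Let $S_g$ be the shortest prefix of cost at least $(w+1)b$, or the whole list if there is no such prefix. The algorithm tests $S=\bigcup_gS_g$, which costs at most $M(w+2)b\le\delta$. It then reduces the $Q_g$ by the rewards obtained and discards all medium attributes.

**Lemma 2.** *For every unit strategy $\pi$, there are unit strategies $\pi'$ for the resulting instances such that the average of $\mathcal L(\pi')$, over $j$ and the outcomes in $S$, is at most $\mathcal L(\pi)+2\delta$.*

*Proof.* Let $\pi'$ simulate $\pi$, inventing independent answers with the correct distributions for medium attributes outside $S$. Let $T$ be the set of medium attributes requested. The medium ranges for different $j$ are disjoint, so $\mathbb E\,c(T)\le1/J$. Thus $c(T)\le b$ except with probability $\delta$.

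Suppose $c(T)\le b$, and fix $g$. If $S_g$ is the whole list, then $T\subseteq S_g$. Otherwise, let $\kappa$ be the last ratio in $S_g$. The simulated reward from $T\setminus S_g$ is at most $\kappa b$. Since $c(S_g\setminus T)\ge wb$, inequality (1) gives $X_g(S_g\setminus T)\ge\kappa b$ except with probability $\delta/M$.

So, except with total probability $2\delta$, the real reward from $S$ is at least the simulated reward from $T$ for every goal. □

From now on, every attribute is cheap or expensive.

### Estimating the reward from cheap attributes

Put $\beta=1/\lceil M/\delta\rceil$, $L=2/\beta+1$, $d=ML$ and $\xi=\rho\beta/8$. We require $\eta'\le\delta\xi^2/(2d)$.

For each of the $d$ pairs $u=(g,t)$ with $1\le t\le L$, order the cheap attributes by nonincreasing $a_{ig}/c_i$, using one order for each $g$. Let $P_u$ be the shortest prefix of cost at least $t\beta$, or the whole list if there is none. Let $\kappa_u$ be the ratio of the next attribute, or 0 if there is none. Put $Y_u=X_g(P_u)$.

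For cheap $i\notin P_u$ with $\kappa_u>0$, let $\mu_{iu}=\mathbb E X_{ig}/(\kappa_uc_i)\in[0,1]$. In all other cases let $\mu_{iu}=0$. For a set $T$ of cheap attributes with $c(T)\le2$, and $s\in\{1,2\}$, define

$$\mu_u(T)=\sum_{i\in T}c_i\mu_{iu},\qquad Z^s_u(T)=Y_u+\kappa_u\xi\big(\lfloor\mu_u(T)/\xi\rfloor-s\big).$$

We say that $u$ is *close* to $T$ if $c(P_u\setminus T)\le3\beta$.

**Lemma 3.** *Let $T$ be the set of cheap attributes tested by a strategy that never spends more than 2 on them. With probability at least $1-2\delta$, both of the following hold.*

*(a) For every $g$, some $u=(g,t)$ close to $T$ satisfies $X_g(T)\le Z_u^2(T)$.*

*(b) Every $u=(g,t)$ satisfies $X_g(T\cup P_u)\ge Z^1_u(T)$.*

*Proof.* If $\kappa_u=0$, then $X_g(T\setminus P_u)=0$. Otherwise $X_g(T\setminus P_u)/\kappa_u-\mu_u(T)$ evolves as a martingale. Testing $i$ adds conditional variance at most $c_i^2$, so the total variance is at most $2\eta'$. By Chebyshev's inequality, except with probability $\delta$,

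$$|X_g(T\setminus P_u)-\kappa_u\mu_u(T)|\le\kappa_u\xi\quad\text{for all }u.$$

This gives (b).

For (a), take the least $t$ such that $P_u$ is the whole list or $c(P_u\setminus T)\ge\beta$. It exists because $L\beta=2+\beta$. By minimality, $c(P_u\setminus T)\le2\beta+\eta'\le3\beta$, so $u$ is close to $T$.

If $\kappa_u=0$, then $X_g(T)\le Y_u=Z^2_u(T)$. Otherwise (1) gives $X_g(P_u\setminus T)\ge4\kappa_u\xi$, except with probability $4\eta'/(\rho\beta)\le\delta/M$. Then $X_g(T)\le Y_u+\kappa_u(\mu_u(T)-3\xi)\le Z^2_u(T)$. □

Suppose a strategy stops with cheap set $T$ and with reward $z_g$ from expensive attributes. We say that it *$s$-wins* if $\mathcal F$ contains the set of goals $g$ for which

$$z_g+Z^s_u(T)\ge Q_g\quad\text{for some }u=(g,t)\text{ close to }T.\tag{3}$$

This event may depend on untested attributes.

To *finish* means to test the longest close prefix for each goal and then stop. There is always a close prefix, namely $t=1$. Finishing costs at most $3\beta M\le3\delta$. By Lemma 3(b), it turns a 1-win into a win, except on an event of probability $2\delta$.

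If only expensive attributes from a set $E$ are used, then (3) compares $Y_u$ with an element of

$$\Theta_u(E)=\{Q_g-z-\kappa_u\xi r:\ z\text{ is a subset sum of }(a_{ig})_{i\in E},\ r\in\mathbb Z,\ -2\le r\le2/\xi\}.$$

The next lemma finds a precision that suffices for all these comparisons, and at which $Y_u$ usually takes one of a few values.

**Lemma 4.** *Let $E$ be a set of expensive attributes of bounded size. We can compute a bounded integer $K$, numbers $\sigma_u\ge0$, and sets $\mathcal Y_u$ of bounded size, such that*

$$\sum_{i\in P_u:\,a_{ig}>0}\min(1,a_{ig}^2/\sigma_u^2)\le K\tag{4}$$

*for every $u=(g,t)$, where each term is read as 1 if $\sigma_u=0$. Moreover, with probability at least $1-\delta$, every $u$ has the following properties.*

*(a) Some $y\in\mathcal Y_u$ satisfies $Y_u\le y\le Y_u+\sigma_u$.*

*(b) Every $\theta\in\Theta_u(E)$ satisfies $|Y_u-\theta|\ge2\sigma_u$.*

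*Proof.* If at most $K$ of the weights $a_{ig}$ in $P_u$ are positive, let $\sigma_u=0$ and let $\mathcal Y_u$ consist of their subset sums.

Otherwise let $\sigma=\sigma_u$ be the least power of two for which (4) holds. The weights are integers, so $\sigma\ge2$. By minimality, the sum in (4) exceeds $K/4$.

At most $K$ weights are $\sigma$ or larger. The total reward from the others has variance at most $K\sigma^2$. It is therefore within $K\sigma$ of its mean $\bar y$, except with probability $1/K$. For (a), let $\mathcal Y_u$ consist of the numbers $z+\bar y+r\sigma$, where $z$ is a subset sum of the large weights and $r$ is an integer with $|r|\le K$.

For (b), apply (2) to the attributes of positive weight, with $\lambda=4\sigma$ and $\lambda_i=\min(a_{ig},\sigma)/2$. Since $\mathcal Q(X_{ig};\lambda_i)\le1-\rho$, each $\theta$ violates (b) with probability $O(1/\sqrt{\rho K})$. There are at most $2^{|E|}(2/\xi+3)$ values of $\theta$ for each $u$. A bounded $K$ thus makes the total failure probability at most $\delta$. □

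### Replacing expensive attributes by pairs

We first play the coin game. Call the outcomes of a coin *rare* and *common*, with probabilities $q\le1/2$ and $1-q$. Toss until some outcome has appeared twice, and normally report that outcome. The exception is when we have seen two common outcomes and one rare one. In that case, with probability $(1-2q)/(2(1-q))$, continue until the rare outcome appears again and report it instead.

The reported outcome has always been seen twice. The probability of continuing is

$$2q(1-q)^2\cdot\frac{1-2q}{2(1-q)}=q(1-q)(1-2q).$$

So the rare outcome is reported with probability $3q^2-2q^3+q(1-q)(1-2q)=q$. The expected number of tosses is

$$2+2q(1-q)+(1-q)(1-2q)=3-q.\tag{5}$$

A unit strategy tests at most $k=\lceil1/\eta\rceil$ expensive attributes. Put $h=\lceil k/\delta\rceil$. We construct sets $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_h=E$ of expensive attributes.

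Given $E_j$, apply Lemma 4 to it. A *scale* for goal $g$ is a positive number $\theta-y$, with $\theta\in\Theta_u(E_j)$ and $y\in\mathcal Y_u$ for some $u=(g,t)$. The *grid* for $g$ consists of 0 and the numbers $rs/(2k)$, where $s$ is a scale and $r\in\{1,\dots,4k\}$. Let $\lfloor a\rfloor_g$ be the largest grid point not exceeding $a$. The *type* of an expensive attribute $i\notin E_j$ is

$$\Big(\lfloor hc_i\rfloor,\ \lfloor hp_i\rfloor,\ (\ell_{ig},\lfloor a_{ig}\rfloor_g)_{g}\Big).$$

Form $E_{j+1}$ by adding $h$ attributes of each type to $E_j$, or all of them if there are fewer. By induction, the number of types and the size of $E$ are bounded.

**Lemma 5.** *For every unit strategy $\pi$, there is a strategy $\pi_1$ that tests expensive attributes only in $E$, never spends more than 1 on cheap attributes, and satisfies*

$$\mathbb E[\mathrm{cost}(\pi_1)]+\Pr[\pi_1\text{ does not 2-win}]\le\mathcal L(\pi)+O(\delta).$$

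*Proof.* For some $j<h$, the expected number of tests that $\pi$ makes in $E_{j+1}\setminus E_j$ is at most $k/h\le\delta$. Fix this $j$. Strategy $\pi_1$ simulates $\pi$. It really tests requested attributes that are cheap or in $E_j$. It invents answers for requests in $E_{j+1}\setminus E_j$.

Suppose $\pi$ requests an expensive attribute $i\notin E_{j+1}$. Then $E_{j+1}\setminus E_j$ contains $h$ attributes of the same type. We answer by playing the coin game with bias $p_i$. For each toss we test an unused attribute $i'$ of that type in $E_{j+1}\setminus E_j$. To make the bias exactly $p_i$, we randomly alter the result, with overall probability $|p_i-p_{i'}|<1/h$. If no such $i'$ remains, we invent the toss.

The simulated run has the same distribution as a run of $\pi$. By (5), each game takes at most $\alpha$ tosses in expectation, and each toss costs at most $c_i+1/h$. The expected total number of tosses is at most $3k$. Hence

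$$\mathbb E[\mathrm{cost}(\pi_1)]\le\alpha\,\mathbb E[\mathrm{cost}(\pi)]+3\delta.$$

Except with probability $7\delta$, there is no request in $E_{j+1}\setminus E_j$, no toss is altered, and there are at most $h$ tosses. Assume this. Assume also the conclusions of Lemma 3 for $\pi_1$ and of Lemma 4 for $E_j$. We show that every goal $g$ met in the simulation satisfies (3), with $Z^2_u$.

Take $u$ from Lemma 3(a). Let $z$ be the reward obtained from $E_j$. Let $e_1,e_2,\dots$ be the rewards in the simulation from the at most $k$ coin games. Put $R=Q_g-z-Z_u^2(T)$. Then $\sum_le_l\ge R$, and $R=\theta-Y_u$ for some $\theta\in\Theta_u(E_j)$.

If $R\le0$ we are done. Otherwise $R\ge2\sigma_u$ by Lemma 4(b). So Lemma 4(a) supplies a scale $s=\theta-y$ with $R/2\le s\le R$. Since $\lfloor e\rfloor_g\ge\min(e,2s)-s/(2k)$ for all $e\ge0$,

$$\sum_l\lfloor e_l\rfloor_g\ \ge\ \min\Big(\sum_le_l,\,2s\Big)-\frac s2\ \ge\ \frac R2.$$

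Each reported outcome was really observed on two attributes of the requested type. The real reward from the games is therefore at least $2\sum_l\lfloor e_l\rfloor_g\ge R$, as required. □

### Merging cheap attributes into bundles

Apply Lemma 4 to the final set $E$. Put $A=dK/\delta$, and require $\eta'\le1/A$. The *head* $H$ consists of the cheap attributes $i$ whose term in (4) is at least $Ac_i$ for some $u$. By (4), $c(H)\le\delta$.

For cheap $i\notin H$, define a random vector $W_i\in\mathbb R^d$. Its coordinate $u=(g,t)$ is $(X_{ig}-\mathbb EX_{ig})/\sigma_u$ if $i\in P_u$ and $\sigma_u>0$, and is 0 otherwise. Each coordinate has magnitude at most $\sqrt{Ac_i}$. Write the covariance matrix of $W_i$ as $c_i\Sigma_i$, so that the entries of $\Sigma_i$ lie in $[-A,A]$.

Partition the cheap attributes outside $H$ into a bounded number $N_0$ of *cells*. We require that any two attributes $i,i'$ in the same cell:

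- belong to the same prefixes $P_u$;
- satisfy $|\mu_{iu}-\mu_{i'u}|\le\xi$ for all $u$;
- have matrices $\Sigma_i,\Sigma_{i'}$ that agree entrywise to within $\zeta$.

Here $\zeta$ is the reciprocal of a bounded quantity, fixed in (7) below. For each cell $C$, let $\Sigma_C$ be the matrix of one of its members.

Put $b_0=\delta/(2N_0)$, and require $\eta'\le b_0$. Cut each cell into *bundles* of cost between $b_0$ and $2b_0$, allowing the last bundle to be cheaper. Keep only the first $\lceil1/b_0\rceil$ bundles of each cell.

A *restricted strategy* first tests $H$. It then adaptively tests whole kept bundles and single attributes of $E$, never spending more than 2 on cheap attributes.

**Lemma 6.** *For every $\pi_1$ as in Lemma 5, there is a restricted strategy $\pi_2$ with*

$$\mathbb E[\mathrm{cost}(\pi_2)]+\Pr[\pi_2\text{ does not 1-win}]\le\mathbb E[\mathrm{cost}(\pi_1)]+\Pr[\pi_1\text{ does not 2-win}]+O(\delta).$$

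*Proof.* We condition on the outcomes in $H$, and average over them at the end. For a set $S$ of cheap attributes, let $W(S)=\sum_{i\in S\setminus H}W_i$, and let $\bar S$ be the set of cheap attributes outside $S\cup H$. Let $W$ be the sum of all the $W_i$.

If $\sigma_u=0$, every attribute of positive weight in $P_u$ lies in $H$. So for every $u$, we have $Y_u=\bar Y_u+\sigma_uW_u$, where $\bar Y_u$ is the conditional mean of $Y_u$ and $W_u$ is coordinate $u$ of $W$.

*The value function.* Let $U$ be the union of $H$ and some kept bundles, with $c(U)\le2$. Let $\omega$ record the outcomes of some attributes in $E$. For $y\in\mathbb R^d$, put $\Phi(U,\omega,y)=0$ if stopping at $(U,\omega)$ is a 1-win when each $Y_u$ is replaced by $\bar Y_u+\sigma_uy_u$. Put $\Phi(U,\omega,y)=1$ otherwise.

Define $V(U,\omega,y)\in[0,1]$ by backward induction, as the minimum of

$$\mathbb E\,\Phi(U,\omega,y+W(\bar U)),\qquad c(D)+\mathbb E\,V(U\cup D,\omega,y+W(D)),\qquad c_i+\mathbb E\,V(U,\omega\cup\{x_i\},y),\tag{6}$$

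over the available bundles $D$ and untested $i\in E$. For each $y$, some restricted strategy then attains the value $V(H,\emptyset,y)$ for its expected cost after $H$ plus $\mathbb E\,\Phi(U,\omega,y+W)$.

Let $\nu$ be an independent random vector with a fixed smooth density supported in $[-1,1]^d$. Let $\tilde V$ and $\tilde\Phi$ be obtained by averaging $V$ and $\Phi$ over the shift $y\mapsto y+\nu$. Their partial derivatives of order at most three are bounded in terms of $d$ alone. Averaging also shows that $\tilde V$ is at most each expression in (6), with $\tilde V,\tilde\Phi$ in place of $V,\Phi$.

Call the input *good* if it satisfies Lemma 4(b). On a good input, a shift in $[-1,1]^d$ changes none of the comparisons (3). Thus

$$\Phi(U,\omega,W+\nu)=\Phi(U,\omega,W)=\tilde\Phi(U,\omega,W)\quad\text{for all }U,\omega,\nu.$$

It follows that the best restricted strategy has expected cost plus probability of not 1-winning at most

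$$\delta+\tilde V(H,\emptyset,0)+\Pr[\text{not good}].$$

It remains to bound $\tilde V(H,\emptyset,0)$.

*Gaussian replacement.* For $i$ in cell $C$, let $G_i$ be an independent centered Gaussian vector with covariance $c_i\Sigma_C$. Define $G(S)$ in the same way as $W(S)$. Let $F$ be any average of translates of $\tilde V(U,\omega,\cdot)$ or $\tilde\Phi(U,\omega,\cdot)$. A second-order Taylor expansion with remainder gives

$$|\mathbb EF(W_i)-\mathbb EF(G_i)|\le C_d\big(\zeta c_i+(Ac_i)^{3/2}\big)\le\delta c_i/M.\tag{7}$$

Here $C_d$ depends only on $d$, and the last inequality is our condition on $\zeta$ and $\eta'$.

If $i$ lies in no prefix, then $W_i=G_i=0$ and there is no error. The union of the prefixes costs at most $4M$. So exchanging $W_i$ and $G_i$ at most twice for each $i$ causes a total error of at most $8\delta$.

*Following $\pi_1$.* Run $\pi_1$, and let $T$ and $\omega$ be its current cheap set and expensive outcomes. For bookkeeping we maintain a set $U$, initially $H$, whose bundles are not actually tested. Just before $\pi_1$ tests an attribute $i$ in a cell $C$, we add kept bundles of $C$ to $U$ until

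$$c(U\cap C)\ge c((T\cup\{i\})\cap C).$$

This is possible, because the kept bundles either exhaust $C$ or cost at least 1. We overshoot by at most $2b_0$ in each cell. So the added bundles cost at most $\delta$ more than the cheap tests of $\pi_1$, and $c(U)\le2$.

Consider the potential

$$\Psi=\mathbb E_G\,\tilde V(U,\omega,W(T)+G),$$

where $G$ is a centered Gaussian vector with covariance $\sum_C\big(c(U\cap C)-c(T\cap C)\big)\Sigma_C$. Initially $\Psi=\tilde V(H,\emptyset,0)$. Tests in $H$ do not change it. Let $\Psi'$ denote the potential after a step. Up to the errors in (7), the following hold conditionally on the history.

1. *A bundle $D$ is added.* Apply the second bound in (6) with an independent copy of $W(D)$, and replace that copy by $G(D)$. This gives $\Psi\le c(D)+\Psi'$.

2. *An attribute $i$ in a cell is tested.* Split off an independent summand $G_i$ from $G$, and replace it by $W_i$. This gives $\Psi\le\mathbb E\Psi'$.

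3. *An attribute $i\in E$ is tested.* The third bound in (6) gives $\Psi\le c_i+\mathbb E\Psi'$.

4. *The strategy stops.* Apply the first bound in (6) with an independent copy of $W(\bar U)$, and replace that copy by $G(\bar U)$. Comparing covariances cell by cell shows that $G+G(\bar U)$ is distributed as $G(\bar T)$. Replace it by $W(\bar T)$. The attributes in $\bar T$ are untested, so this gives $\Psi\le\mathbb E\,\tilde\Phi(U,\omega,W)$.

Each $W_i$ is replaced by $G_i$ once, in step 1 or 4. Each $G_i$ is replaced by $W_i$ once, in step 2 or 4. Summing along the run,

$$\tilde V(H,\emptyset,0)\le\mathbb E[\mathrm{cost}(\pi_1)]+\mathbb E\,\tilde\Phi(U,\omega,W)+9\delta.$$

Finally, compare $U$ and $T$ at the end of the run. The set $U$ contains $H$ and has at least as much cost as $T$ in every cell. Hence $c(P_u\setminus U)\le c(P_u\setminus T)$ and $\mu_u(U)\ge\mu_u(T)-\xi$. Every $u$ close to $T$ is therefore close to $U$, and $Z^1_u(U)\ge Z^2_u(T)$.

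So if $\pi_1$ 2-wins on a good input, then $\tilde\Phi(U,\omega,W)=0$. The input is good with probability at least $1-\delta$, and the lemma follows. □

### Choosing the tests

*Proof of Lemma 1.* After testing $S$, the algorithm computes $E$, $H$ and the bundles, and tests $H$. None of these depends on $\pi$.

Its remaining actions are to test a kept bundle or an attribute of $E$, as a restricted strategy may, or to finish. Define the *loss* as the cost, plus 1 if the algorithm does not win. By Lemmas 2, 5, 6 and 3(b), the best use of these actions has expected loss at most $\mathcal L(\pi)+O(\delta)$, including the costs of $S$ and $H$.

There are a bounded number $N$ of actions, each usable once, and the remaining loss is at most $B=|E|+5$. We choose actions by sparse sampling [4]. To estimate the optimal loss from a state, sample $v$ outcomes of each available action. Average the immediate loss plus a recursive estimate for the next state, and take the minimum over actions.

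Let $e_r$ bound the expected largest error among the action estimates when at most $r$ steps remain. We can take $e_0=0$ and $e_r=N(e_{r-1}+B/\sqrt v)$, so $e_N\le N^{N+1}B/\sqrt v$. Taking the action with the best estimate, using fresh samples at each step, adds at most $2Ne_N$ to the expected loss. This is at most $\delta$ for a bounded $v$.

Each decision uses a bounded number of simulations of polynomial length. All the earlier constructions take a bounded number of polynomial-time steps. Since $\eta$ is one of $\eta_0,\dots,\eta_{J-1}$, every bounded quantity is at most a computable function of $m,\rho,\delta$. □

## 4 Showing that the factor cannot be improved

Randomized ETH asserts that, for some $c>0$, no bounded-error algorithm solves 3SAT on $n$ variables in time $O(2^{cn})$. We use the following consequence of the deterministic reduction of Guruswami et al. [13]. Under this hypothesis, there is $\varepsilon_0>0$ for which the following task has no bounded-error algorithm running in time $\varphi(k)$ times a fixed polynomial, for any computable $\varphi$. The input is a system of $k$ constraints, each on two variables over an arbitrary finite alphabet. The task is to distinguish satisfiable systems from *far* systems, in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints.

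Fix a rational $\rho\in(0,1/2]$ and a small rational $\gamma>0$. We may assume $k\ge2$. Choose a constant $r$ with $(1-\varepsilon_0)^r\le\gamma$, and large enough that $N=k^r$ is large in terms of $\gamma$ and $\rho$.

A *group* is one of the $N$ ordered $r$-tuples of constraints. A *label* for a group is an assignment to its variables that satisfies its constraints. If some group has no label, the system is unsatisfiable and we are done. Two labels *agree* if they coincide on their common variables.

A satisfiable system has pairwise agreeing labels for all groups. In a far system, at most $\gamma N$ groups can receive pairwise agreeing labels, because such labels combine into a single assignment.

**The ensemble.** For each group $\tau$ and label $v$, create an attribute $x_{\tau v}$ of cost 1. If there are $n_0$ of these, add $\lceil n_0/\rho\rceil$ *spare* attributes of cost $3N/\rho$, and let $w$ be their sum. Every attribute equals 1 with probability $\rho$.

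For each unordered pair of groups, number the assignments to their common variables by integers in $[0,D)$, with $D$ polynomially bounded. For a label $v$ of either group, let $e(v)$ be the number of its restriction. For all groups $\tau\ne\tau'$, in both orders, and all bits $\ell,\ell'$, include the classifiers

$$f_{\tau,\ell}:\quad\sum_v[x_{\tau v}=\ell]+w\ge1,$$

$$f_{\tau,\tau',\ell,\ell'}:\quad\sum_v(D+e(v))[x_{\tau v}=\ell]+\sum_{v'}(D-e(v'))[x_{\tau'v'}=\ell']+2Dw\ge2D.$$

These are linear threshold classifiers, and their number depends only on $N$.

Define the *vote* to be 1 iff there is $\lambda\in\{0,1\}^N$, with at least $(\rho-\gamma)N$ ones, such that all the classifiers $f_{\tau,\lambda_\tau}$ and $f_{\tau,\tau',\lambda_\tau,\lambda_{\tau'}}$ equal 1. This is a monotone function of the classifier values. We stop when the known classifier values determine it.

**Satisfiable systems.** Test the $N$ attributes belonging to agreeing labels, and let $\lambda$ be their outcomes. All the classifiers required by $\lambda$ are then known to equal 1. By Chebyshev's inequality, $\lambda$ has too few ones with probability at most $1/(4\gamma^2N)$.

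In that event, test spare attributes until one equals 1, which makes every classifier 1. If none does, test everything. This fallback has expected cost at most $3N/\rho^2+1$. Hence $\mathrm{OPT}\le(1+\gamma)N$.

**Far systems.** Suppose a strategy wins without testing a spare attribute. No classifier is known to be 0, so the strategy has established that the vote is 1, by means of some $\lambda$. Each group $\tau$ has at least one tested attribute with outcome $\lambda_\tau$.

Consider two groups that each have exactly one such attribute, with labels $v$ and $v'$. Their two pair classifiers give $e(v)\ge e(v')$ and $e(v')\ge e(v)$, so the labels agree. Therefore all but $\gamma N$ groups have shown their outcome $\lambda_\tau$ at least twice.

Give a group in which $t_0$ zeros and $t_1$ ones have been seen the potential

$$\chi(t_0,t_1)=\begin{cases}0&(t_0,t_1)=(0,0),\\ 1-\rho&(t_0,t_1)=(1,0),\\ 2-\rho+1/\rho&t_1\ge2,\\ 2-\rho&\text{otherwise.}\end{cases}$$

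A test in the group increases its expected potential by at most 1. From $(0,0)$ the increase is $\rho(2-\rho)+(1-\rho)^2=1$. From $(1,0)$ it is 1. From a state with $t_1=1$ it is $\rho\cdot(1/\rho)=1$. From every other state it is 0.

So the expected cost of a strategy is at least the expectation of its final total potential plus its spending on spare attributes. If it tests a spare attribute, this sum is at least $3N$. Otherwise the sum is at least

$$(1-\gamma)N(2-\rho)+(\rho-2\gamma)N/\rho\ \ge\ (3-\rho-3\gamma/\rho)N.$$

Hence $\mathrm{OPT}\ge(3-\rho-3\gamma/\rho)N$. The same potential, applied to one coin, shows that (5) is optimal in the coin game.

**Majority vote.** Modify the construction by making $\lceil N/\rho\rceil$ independent copies of each $x_{\tau v}$, and let $n_0$ count all the copies. Keep only the classifiers in which $\ell$ and $\ell'$ equal 1, with the sums taken over all copies. If there are $m_0$ of these, add $m_0-1$ copies of the classifier $w\ge1$. We stop when $m_0$ of the $2m_0-1$ classifiers are known to agree.

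For a satisfiable system, test copies of each correct label until a 1 appears. With probability at most $Ne^{-N}$ some label runs out of copies, and we then use the fallback. Thus $\mathrm{OPT}\le(1+\gamma)N/\rho$.

For a far system, a strategy that tests no spare attribute must establish that all $m_0$ original classifiers equal 1. By the argument above, it must see at least $(2-\gamma)N$ ones. Using the potential $t_1/\rho$ gives $\mathrm{OPT}\ge(2-\gamma)N/\rho$.

In both constructions, $m$ depends only on $k$ and the fixed constants, and the total cost of all attributes is polynomially bounded. We can therefore estimate an algorithm's expected cost to within $\gamma N$ by running it on polynomially many sampled inputs. For small enough $\gamma$, a factor of $3-\rho-\varepsilon$ in the first construction, or $2-\varepsilon$ in the second, would distinguish satisfiable systems from far ones. This proves the following.

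**Theorem 2.** *Assume randomized ETH. Fix a rational $\rho\in(0,1/2]$ and $\varepsilon>0$, and consider instances in which every $p_i=\rho$. No randomized algorithm running in time $\varphi(m)$ times a fixed polynomial, with $\varphi$ computable, achieves either of the following:*

*(a) a factor of $3-\rho-\varepsilon$ for establishing a given monotone function of $m$ linear threshold classifiers from known classifier values;*

*(b) a factor of $2-\varepsilon$ for finding a value shared by a majority of the classifiers.*

Under randomized ETH, Theorems 1 and 2 identify $3-\rho$ as the infimum of the fixed-parameter factors for general stopping rules. For majority vote they leave a gap between 2 and $3-\rho$. They give no lower bound for evaluating just one of the $m$ classifiers.

We also do not know whether the running time can be made independent of $\rho$. Our argument needs many cheap tests to produce a concentrated reward, and this fails when their useful outcomes are very rare. Finally, it would be interesting to obtain any absolute constant factor with a running time that is only singly exponential in $m$.
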